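# Degree Lower Bounds for SOS-Convex Reformulations of Matrix Inequalities and Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how closely a robust linear constraint with spectrahedral uncertainty can be approximated by $m$ convex polynomial inequalities of degree at most $d$ ($d$ even), with any number of auxiliary variables. If the spectral norm ball of the symmetric $n\times n$ matrices is approximated within a factor $\alpha$, then $T_d(\alpha)\ge cn/(d\log 2m)^4$. Here $T_d$ is the Chebyshev polynomial and $c>0$ is an absolute constant. For the nuclear norm ball, $\alpha\ge c\sqrt n/(\sqrt{\log 2m}\,(d+\log 2m))$. Conversely, one SOS-convex inequality achieves $T_d(\alpha)\le d^4n$ in the first case, and two achieve $\alpha\le 1+8\sqrt n/d$ in the second. For fixed $d$ and $q$, and $2+2\log_2 n\le m\le \exp(n^{o(1)})$, we deduce that the best factor for the Schatten $q$-ball is $n^{\max\{1/q-1/2,\;0,\;1/d-1/q\}+o(1)}$. Thus the semidefinite programs of robust SOS-convex optimization cannot in general be replaced, even approximately, by convex polynomial reformulations of bounded degree with polynomially many constraints.

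**Keywords:** SOS-convex polynomials, theorems of the alternative, extended formulations, matrix norms, robust optimization

## 1 Introduction

Convex polynomial inequality systems have regularity properties that linear matrix inequalities lack. Jeyakumar and Li [10] used this to prove theorems of the alternative for SOS-convex systems, with sums of squares certificates and no constraint qualification. They deduced that an SOS-convex program, whose objective depends affinely on a parameter in a compact spectrahedron in the nonnegative orthant, has the same robust value as a semidefinite program (SDP). For linear data and simplex uncertainty, this SDP reduces to a linear program [10, Corollary 3.6]. Recent work gives alternative theorems for further polynomials [8] and sharp error bounds for convex polynomial systems [19].

Our aim is to find out how far this approach can be pushed by adding variables. If a robust inequality could be rewritten as an ordinary SOS-convex system, the qualification-free theorems would apply to it directly. We determine what such a rewriting costs for two basic robust linear inequalities, which bound the spectral norm and the nuclear norm of a matrix. We allow approximation, we allow all convex polynomials, and we do not count variables.

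Earlier lower bounds for lifted approximations of spectrahedra concern more restricted formulations; see [7] for a survey.

- Braun, Fiorini, Pokutta and Steurer [3] showed that some spectrahedra have no small approximate linear formulation.
- Fawzi [6] proved that a linear formulation of the unit-trace positive semidefinite matrices needs size $\exp(c\sqrt n)$ to approximate the set within a constant factor. It needs size $\exp(cn^{1/3})$ to approximate its Gaussian width.
- Song and Parrilo [17] extended these results to formulations with small semidefinite blocks.

Convex quadratic systems are within reach of these methods, since they have small polyhedral approximations [2]. An SOS-convex inequality of higher degree is semidefinite representable [9], but the blocks in that representation grow with the number of variables, so these bounds do not apply. Upper bounds for approximating a general norm by one polynomial are due to Barvinok [1]. We know of no earlier lower bound for approximating these matrix balls by lifted convex polynomial systems of degree four or more.

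**Contributions.** Let $\alpha_q$ be the best factor within which $m$ convex polynomial inequalities of degree at most $d$ ($d$ even) can approximate the Schatten $q$-ball of the symmetric $n\times n$ matrices (Definition 2.2). Put $L=\lceil\log m\rceil+3$. We first prove that

$$\frac{c\,n}{d^4L^4}\ \le\ T_d(\alpha_\infty)\ \le\ d^4n .$$

The upper bound uses one SOS-convex inequality and no auxiliary variable. For the lower bound, we average the multipliers of the alternative certificates over random subspaces and then reduce to a univariate extremal problem.

We next show that every convex polynomial relaxation of the cut polytope contains, with probability at least $9/10$, a Gaussian perturbation of a fixed point, at a scale depending only on $d$ and $m$. The main tool is a Gaussian comparison inequality for convex polynomials. Together with a construction using two SOS-convex inequalities, this gives, for $m\ge2$,

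$$\frac{c\sqrt n}{\sqrt L\,(d+L)}\ \le\ \alpha_1\ \le\ 1+\frac{8\sqrt n}{d}.$$

Finally, we draw the consequences for $\log m=n^{o(1)}$. If $m\ge 2$, the least degree giving a fixed factor $\alpha>1$ is $(1+o(1))\log n/\operatorname{arccosh}\alpha$ for the spectral norm and $n^{1/2+o(1)}$ for the nuclear norm. For fixed $d$ and $m\ge2+2\log_2n$, we find the exponent of $n$ in $\alpha_q$ for every $q$. We do not claim that the powers of $L$, or the factors $d^4$, are optimal.

Section 2 contains the definitions and some facts about convex polynomials. Sections 3 and 4 treat the spectral and the nuclear norm. Section 5 gives the applications to Schatten norms and robust programs. A sampling lemma is proved in the Appendix.

## 2 Lifts by Convex Polynomial Inequalities

In this Section, we define the formulations under study and collect the polynomial inequalities that we need.

Let $S^n$ be the space of real symmetric $n\times n$ matrices. For $1\le q\le\infty$, the Schatten norm $\|X\|_q$ is the $\ell_q$-norm of the eigenvalues of $X$, and $B_q$ is its closed unit ball. So $\|\cdot\|_\infty$ is the spectral norm and $\|\cdot\|_1$ is the nuclear norm.

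A convex polynomial is affine or has even degree, so **$d\ge2$ is always even**. The letter $c$ denotes positive absolute constants. For $m\ge1$ we write

$$L=\lceil\log m\rceil+3,\qquad\text{so that}\qquad me^{-L}<1/20 .$$

**Definition 2.1. (SOS-convexity [9])** *A polynomial $g$ is SOS-convex if $\nabla^2g=MM^T$ for some matrix $M$ with polynomial entries.*

**Definition 2.2. (Lifts and approximation factors)** *A set $K\subseteq S^n$ has a $(d,m)$-lift if $K=\pi(C)$, where*

$$C=\{w\in\mathbb R^N: g_k(w)\le0,\ k=1,\dots,m\},$$

*each $g_k$ is a convex polynomial of degree at most $d$, the map $\pi$ is affine, and $N$ is arbitrary. The lift is SOS-convex if all $g_k$ are. We denote by $\alpha_q(n,d,m)$ the infimum of all $\alpha$ such that $B_q\subseteq K\subseteq\alpha B_q$ for some $K$ with a $(d,m)$-lift.*

Linear equations cost nothing in this model, because they can be eliminated.

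The Chebyshev polynomial satisfies $T_d(\cosh x)=\cosh(dx)$. Hence $t^d\le T_d(t)\le(2t)^d$ for $t\ge1$. For $t=\cosh x>1$ we have $tT_d'(t)/T_d(t)=d\tanh(dx)/\tanh x\le d^2$. Integrating gives

$$T_d\big((1+d^{-2})t\big)\le e\,T_d(t)\qquad(t\ge1).\tag{2.1}$$

**Lemma 2.3. (Chebyshev and Markov inequalities [16])** *If $P$ has degree at most $d$ and $|P|\le1$ on $[-1,1]$, then $|P(t)|\le T_d(t)$ for $t\ge1$, and $|P'|\le d^2$ on $[-1,1]$.*

**Lemma 2.4. (Curvature at an endpoint)** *Let $\kappa=d(d+2)/4$.*

(i) *Every convex polynomial $\psi$ on $\mathbb R$ of degree at most $d$ satisfies*
$$\psi''(0)\le\kappa\,\big(\psi(1)-\psi(0)-\psi'(0)\big).$$

(ii) *There is a convex polynomial $\phi$ of degree $d$ with $\phi(0)=\phi'(0)=0$, $\phi(1)=1$, and $\phi(t)\ge\kappa t^2/2$ for $t\le0$.*

*Proof.* Let $p_j$ be the orthonormal polynomials for the weight $1-t$ on $[0,1]$. In terms of Jacobi polynomials, $p_j(t)=\sqrt{2j+2}\,P_j^{(1,0)}(2t-1)$, and $p_j(0)^2=2j+2$ [18, Chapter IV]. So $\sum_{j<d/2}p_j(0)^2=\kappa$. By the Cauchy–Schwarz inequality,
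$$P(0)^2\le\kappa\int_0^1(1-t)P(t)^2\,dt\qquad\text{whenever }\deg P<d/2 .$$
The nonnegative polynomial $\psi''$ is a sum of such squares, and $\int_0^1(1-t)\psi''\,dt=\psi(1)-\psi(0)-\psi'(0)$. This proves (i).

For (ii), put $R(t)=\sum_{j<d/2}p_j(0)p_j(t)$, and define $\phi$ by $\phi''=R^2/\kappa$ and $\phi(0)=\phi'(0)=0$. Orthonormality gives $\phi(1)=1$. All zeros of each $p_j$ lie in $(0,1)$. So, for $t\le0$, we have $R(t)\ge R(0)=\kappa$ and $\phi''(t)\ge\kappa$. □

The next fact is closely related to the description of trace-convex polynomials in [12]. We include a proof.

**Lemma 2.5. (Trace functions)** *If $\phi$ is a convex polynomial on $\mathbb R$, then $X\mapsto\operatorname{tr}\phi(X)$ is SOS-convex on $S^n$.*

*Proof.* Let
$$h(a,b)=\frac{\phi'(a)-\phi'(b)}{a-b}=\int_0^1\phi''\big(\tau a+(1-\tau)b\big)\,d\tau .$$
The polynomial $\phi''$ is a sum of squares, and Gauss quadrature turns the integral into a finite sum with positive weights. So $h=\sum_lh_l^2$ for polynomials $h_l=\sum_{i,j}c_{lij}a^ib^j$. Put $H_l(X,V)=\sum_{i,j}c_{lij}X^iVX^j$. In an orthonormal eigenbasis of $X$, with eigenvalues $x_1,\dots,x_n$,
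$$\frac{d^2}{dt^2}\Big|_{t=0}\operatorname{tr}\phi(X+tV)=\sum_{i,j}h(x_i,x_j)V_{ij}^2=\sum_l\operatorname{tr}\big(H_l(X,V)H_l(X,V)^T\big).$$
The last expression does not depend on the basis. The entries of $H_l$ are polynomial in $X$ and linear in $V$, which gives the required factorization. □

We also use Gaussian concentration [13]. If $F$ is a $b$-Lipschitz function of a standard Gaussian vector, then, for $\tau\ge0$,

$$\mathbb E\,e^{\tau(F-\mathbb EF)}\le e^{\tau^2b^2/2},\qquad \mathbb P\big(F>\mathbb EF+b\sqrt{2L}\big)\le e^{-L}.\tag{2.2}$$

## 3 Spectral Norm Inequalities

In this Section, we show that one SOS-convex inequality approximates $B_\infty$ almost as well as a very large lifted system.

We need two lemmas. The first is a one-sided sampling estimate in the spirit of Klartag and Regev [11], for subspaces whose dimension does not depend on $n$. For a function $f$ on the unit sphere of $\mathbb R^n$ and a subspace $H$, let $f_H$ be the mean of $f$ over the unit sphere of $H$.

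**Lemma 3.1. (Sampling by small subspaces)** *Let $L\ge2$ be an integer with $L^3\le n$. Let $f$ be a Borel function from the unit sphere of $\mathbb R^n$ to $[0,1]$, with mean $\mu$. If $H$ is a uniformly distributed subspace of dimension $L^3$, then*
$$\mathbb P\big(f_H>e^6(\mu+e^{-L})\big)\le e^{-L}.$$

The proof is in the Appendix. The second lemma finds a segment on which many concave functions are nearly constant. It adapts the dyadic martingale argument for uniformly convex spaces [15] to an entropy function.

**Lemma 3.2. (A nearly flat segment)** *Let $y_1,\dots,y_m$ be nonnegative concave functions on a convex set $Q\subseteq\mathbb R^N$, with $\sum_ky_k\le1$. Let $\pi:\mathbb R^N\to S^n$ be affine, and let $P_1,\dots,P_r\in S^n$ satisfy $\sum_j\epsilon_jP_j\in\pi(Q)$ for all $\epsilon\in\{-1,1\}^r$. Put $\delta=L/r$. Then there are an index $j$, signs $\epsilon_1,\dots,\epsilon_{j-1}$ and points $w\pm v\in Q$ such that*
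$$\pi(w+tv)=\sum_{i<j}\epsilon_iP_i+tP_j\qquad(t\in\mathbb R),$$
*and such that, writing $y_k(w\pm v)=\bar y_k\pm b_k$,*
$$\sum_k\big(y_k(w)-\bar y_k\big)\le\delta,\qquad\sum_k|b_k|\le2\sqrt\delta .\tag{3.1}$$

*Proof.* Let $\eta(y)=y(2-\log y)$, with $\eta(0)=0$. Then $\eta'\ge1$ on $(0,1]$ and $\eta''(y)=-1/y$. The function $\Phi=\sum_k\eta(y_k)$ satisfies $0\le\Phi\le m\,\eta(1/m)\le L$ on $Q$.

Choose $w_\epsilon\in Q$ with $\pi(w_\epsilon)=\sum_j\epsilon_jP_j$. For uniformly random $\epsilon$, put $W_j=\mathbb E[w_\epsilon\mid\epsilon_1,\dots,\epsilon_j]\in Q$. Then
$$\sum_{j=1}^r\mathbb E\big[\Phi(W_{j-1})-\Phi(W_j)\big]\le L .$$
So, for some $j$ and some $\epsilon_1,\dots,\epsilon_{j-1}$, the value $w$ of $W_{j-1}$ and the values $w\pm v$ of $W_j$ for $\epsilon_j=\pm1$ satisfy
$$\Phi(w)-\tfrac12\big(\Phi(w+v)+\Phi(w-v)\big)\le\delta .$$
The formula for $\pi(w+tv)$ holds because $\pi$ is affine.

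Concavity gives $y_k(w)\ge\bar y_k$, and so $\eta(y_k(w))-\eta(\bar y_k)\ge y_k(w)-\bar y_k$. Since $\eta''\le-1/(2\bar y_k)$ on $(0,2\bar y_k]$,
$$\eta(\bar y_k)-\tfrac12\big(\eta(\bar y_k+b_k)+\eta(\bar y_k-b_k)\big)\ge\frac{b_k^2}{4\bar y_k}.$$
If $\bar y_k=0$, then $b_k=0$ and the quotient is read as $0$. Summing over $k$, we get
$$\sum_k\big(y_k(w)-\bar y_k\big)+\sum_k\frac{b_k^2}{4\bar y_k}\le\delta .$$
Now (3.1) follows from the Cauchy–Schwarz inequality and $\sum_k\bar y_k\le1$. □

**Theorem 3.3. (Approximating the spectral norm)**

(i) *If $K$ has a $(d,m)$-lift and $B_\infty\subseteq K\subseteq\alpha B_\infty$, then*
$$T_d(\alpha)\ge\frac{c\,n}{d^4L^4}.$$

(ii) *Let $\alpha>1$ satisfy $T_d(\alpha)=d^4n$. Then one SOS-convex inequality of degree $d$ on $S^n$ defines a set $K$ with $B_\infty\subseteq K\subseteq\alpha B_\infty$.*

*Proof.* [(i)] Since $\alpha\ge1$, we may assume $n\ge L^3$. Let $K=\pi(C)$ as in Definition 2.2.

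*Step 1: certificates.* Replace $\mathbb R^N$ by the affine hull of $C$, and omit the $g_k$ that vanish identically on it. A convex polynomial that is nonpositive near a point and zero at that point vanishes identically. So an interior point $w^\circ$ of $C$ satisfies the remaining inequalities strictly. By Lagrange duality, for each unit vector $u$ there are $\lambda_k(u)\ge0$ with
$$\alpha-u^T\pi(w)u+\sum_k\lambda_k(u)g_k(w)\ge0\qquad\text{for all }w.\tag{3.2}$$

Take the multiplier vector of least Euclidean norm. It is a semialgebraic, and hence Borel, function of $u$. Evaluating (3.2) at $w^\circ$ shows that it is bounded. From now on we ignore the indices with $\lambda_k\equiv0$, and we rescale the other $g_k$ so that $\sup_u\lambda_k(u)=1$. At most $m$ indices remain.

Let $s_k=-g_k$, let $\mu_k$ be the mean of $\lambda_k$, and let $Q=\{w\in C:\pi(w)\in B_\infty\}$. On the convex set $Q$ we have $s_k\ge0$, and (3.2) gives $\sum_k\lambda_k(u)s_k\le2\alpha$ for every $u$. Therefore $s_k\le2\alpha$ and $\sum_k\mu_ks_k\le2\alpha$ on $Q$. Put
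$$\Lambda_k=e^6(\mu_k+e^{-L}),\qquad A=4e^6\alpha,\qquad y_k=\Lambda_ks_k/A .$$
The $y_k$ are concave polynomials, and on $Q$ they are nonnegative with sum at most $1$.

*Step 2: subspaces with controlled multipliers.* Call a subspace $H$ of dimension $L^3$ *good* if $(\lambda_k)_H\le\Lambda_k$ for all $k$. By Lemma 3.1, a random subspace is good with probability at least $1-me^{-L}\ge1/2$. Apply a random orthogonal map to $\lfloor n/L^3\rfloor$ mutually orthogonal subspaces of dimension $L^3$. On average at least half of the images are good. So there are mutually orthogonal good subspaces $H_1,\dots,H_r$ with $r\ge n/(4L^3)$.

Let $P_j$ be the orthogonal projector onto $H_j$. Every $\sum_j\epsilon_jP_j$ lies in $B_\infty=\pi(Q)$. Let $j,w,v$ be given by Lemma 3.2, with $\delta=L/r\le4L^4/n$.

*Step 3: a univariate polynomial.* Every unit vector $u\in H_j$ satisfies $u^T\pi(w+tv)u=t$. Average (3.2) over these $u$, and put $\theta_k=(\lambda_k)_{H_j}/\Lambda_k\in[0,1]$. This gives
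$$\psi(t):=\sum_k\theta_ky_k(w+tv)\le\frac{\alpha-t}{A}\qquad(t\in\mathbb R).\tag{3.3}$$

Let $\chi$ be the affine function that agrees with $\psi$ at $\pm1$. Then $\chi(1)\ge0$, and by (3.1) its slope is at least $-2\sqrt\delta$. The concave polynomial $\psi-\chi$ vanishes at $\pm1$, and by (3.1) it is at most $\delta$ at $0$. Hence $0\le\psi-\chi\le2\delta$ on $[-1,1]$. By Lemma 2.3,
$$\psi(t)\ge-2\sqrt\delta\,t-2\delta\,T_d(t)\qquad(t\ge1).$$

Take $t=(1+d^{-2})\alpha$ and $z=\delta T_d(t)$. Since $t^2\le T_d(t)$, comparison with (3.3) yields
$$d^{-2}\le8e^6(\sqrt z+z).$$
So $z\ge(16e^6d^2)^{-2}$. On the other hand, (2.1) gives $z\le4eL^4T_d(\alpha)/n$. This proves (i).

[(ii)] Let $\phi(t)=T_d(t)+1+\frac12d^4t^2$. Two applications of Markov's inequality give $|T_d''|\le d^4$ on $[-1,1]$, and $T_d''>0$ elsewhere. So $\phi$ is convex. Moreover, $\phi\ge0$ on $\mathbb R$ and $\phi\le d^4$ on $[-1,1]$. By Lemma 2.5, the set
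$$K=\{X\in S^n:\operatorname{tr}\phi(X)\le d^4n\}$$
is defined by one SOS-convex inequality, and it contains $B_\infty$. Each eigenvalue $x$ of a matrix in $K$ satisfies $T_d(x)\le\phi(x)\le T_d(\alpha)$. Hence $|x|\le\alpha$. □

**Remark 3.4. (Connection with the alternative theorem)** If the $g_k$ are SOS-convex, the left side of (3.2) is a sum of squares [10, Remark 2.3]. It is then the certificate of [10, Theorem 2.6] with $\epsilon=0$. Our proof uses only its nonnegativity, so stronger certificates of nonnegativity would not avoid the bound. The freedom to rotate the subspaces is essential, since the diagonal matrices in $B_\infty$ are described by $2n$ linear inequalities.

## 4 Nuclear Norm Inequalities and the Semidefinite Cone

In this Section, we show that the nuclear norm requires a much higher degree. We begin with a comparison inequality whose constant does not depend on the number of variables.

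**Lemma 4.1. (Gaussian comparison for convex polynomials)** *Let $g$ be a convex polynomial on $\mathbb R^N$ of degree at most $d$, and let $\kappa=d(d+2)/4$. Let $W$ be a random vector with finitely many values and mean zero. If $\zeta$ is a centred Gaussian vector with $\kappa\operatorname{Cov}\zeta\preceq\operatorname{Cov}W$, then $\mathbb Eg(\zeta)\le\mathbb Eg(W)$.*

*Proof.* Fix $z\in\mathbb R^N$. Lemma 2.4(i), applied to $t\mapsto g(z+t(W-z))$, gives
$$(W-z)^T\nabla^2g(z)(W-z)\le\kappa\big(g(W)-g(z)-\nabla g(z)^T(W-z)\big).$$
Take expectations over $W$ and drop the term $z^T\nabla^2g(z)z\ge0$. Then
$$\operatorname{tr}\big(\nabla^2g(z)\operatorname{Cov}W\big)\le\kappa\big(\mathbb Eg(W)-g(z)+\nabla g(z)^Tz\big).\tag{4.1}$$
Gaussian integration by parts and $\nabla^2g\succeq0$ give
$$\kappa\,\mathbb E\big[\nabla g(\zeta)^T\zeta\big]=\kappa\,\mathbb E\operatorname{tr}\big(\nabla^2g(\zeta)\operatorname{Cov}\zeta\big)\le\mathbb E\operatorname{tr}\big(\nabla^2g(\zeta)\operatorname{Cov}W\big).$$
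The claim follows on putting $z=\zeta$ in (4.1) and taking expectations. □

Let $\Gamma\in S^n$ have zero diagonal and independent standard Gaussian entries above the diagonal. In the next proof, the affine part of each constraint is handled by hypercontractivity, as in Fawzi's argument for linear formulations [6]. Lemma 4.1 handles the nonlinear part.

**Theorem 4.2. (Random points in relaxations of the cut polytope)** *Suppose that $K$ has a $(d,m)$-lift and contains $xx^T$ for all $x\in\{-1,1\}^n$. Then there is a convex combination $X_0$ of these matrices such that*
$$\mathbb P\big(X_0+\theta\,\Gamma\in K\big)\ge\frac9{10},\qquad\text{where}\quad\theta=\frac1{18\sqrt L\,(d+L)} .$$

*Proof.* *Step 1: a centre.* Let $K=\pi(C)$, and choose $w_x\in C$ with $\pi(w_x)=xx^T$. Let $Q$ be the convex hull of the $w_x$. Let $b_k\ge0$ be the maximum of $-g_k$ on $Q$, attained at $v_k$.

Define a random vector $W$ as follows. With probability $1/2$ it is $w_x$ for a uniformly random $x$. Otherwise it is $v_k$ for a uniformly random $k$. Translate so that $\mathbb EW=0$. Then $0\in Q$, and we put $X_0=\pi(0)$. By concavity of $-g_k$,
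$$\sigma_k:=-g_k(0)\ge\frac{b_k}{2m}.$$

Write $g_k=R_k-a_k$, where $a_k(w)=\sigma_k-\nabla g_k(0)^Tw$. The polynomial $R_k$ is convex and nonnegative, and $R_k(0)=0$. For $w\in Q$, the polynomial $t\mapsto-g_k(tw)$ maps $[0,1]$ into $[0,b_k]$. By Markov's inequality, its derivative at $0$ is at most $d^2b_k$. Hence
$$0\le R_k\le a_k\le2m(1+d^2)\sigma_k\ \text{ on }Q,\qquad\mathbb E\,a_k(W)=\sigma_k .\tag{4.2}$$

*Step 2: a Gaussian direction.* Define
$$\xi=\sum_{i<j}\Gamma_{ij}\,\mathbb E_x[x_ix_jw_x].$$
The functions $x_ix_j$, $i<j$, are orthonormal on the cube and have mean zero. So $\pi(\theta\xi)=X_0+\theta\Gamma$. For any linear form $h$, Bessel's inequality gives
$$\mathbb E\,h(\xi)^2\le\mathbb E_x\,h(w_x)^2\le2\,\mathbb E\,h(W)^2 .$$
Since $2\kappa\le d^2$, Lemma 4.1 applies to $\zeta=\xi/d$. Together with (4.2), it gives
$$\mathbb E\,R_k(\xi/d)\le\mathbb E\,R_k(W)\le\sigma_k .\tag{4.3}$$

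*Step 3: the nonlinear part.* We claim that
$$\mathbb P\big(R_k(\theta\xi)>\sigma_k/2\big)\le e^{-L}.\tag{4.4}$$
If $\sigma_k=0$, this follows from (4.3) and $\theta\le1/d$. Otherwise, let $\rho$ be the gauge of the convex set $\{R_k(\xi/d)\le\sigma_k\}$ in the space of the variables $(\Gamma_{ij})_{i<j}$. Convexity gives $\rho\le\max\{1,R_k(\xi/d)/\sigma_k\}$, and so $\mathbb E\rho\le2$.

The function $\rho$ is nonnegative and is a supremum of linear forms. The positive part of a linear form of Euclidean norm $b$ has Gaussian mean $b/\sqrt{2\pi}$. Hence $\rho$ is $2\sqrt{2\pi}$-Lipschitz. By (2.2), with probability at least $1-e^{-L}$ we have $\rho\le2+4\sqrt{\pi L}\le9\sqrt L$. In that event $R_k(\xi/(9d\sqrt L))\le\sigma_k$. Since $\theta\le1/(18d\sqrt L)$, convexity gives (4.4).

*Step 4: the affine part.* Let $f(x)=a_k(w_x)$, and let $f_2$ be its orthogonal projection onto the span of the $x_ix_j$, $i<j$. Write $|f|_p=(\mathbb E_x|f|^p)^{1/p}$. The variable $\nabla g_k(0)^T\xi$ is centred Gaussian with standard deviation $|f_2|_2$.

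Put $p=d+L$. By (4.2), $|f|_1\le2\sigma_k$ and $|f|_\infty\le2e^p\sigma_k$. Hence
$$|f|_{p/(p-1)}\le|f|_1^{1-1/p}|f|_\infty^{1/p}\le2e\sigma_k .$$
Bonami's inequality states that $|h|_p\le(p-1)|h|_2$ for every $h$ of degree at most two on the cube and every $p\ge2$ [14, Theorem 9.21]. So
$$|f_2|_2^2=\mathbb E_x[ff_2]\le|f|_{p/(p-1)}\,|f_2|_p\le2ep\,\sigma_k\,|f_2|_2 .$$
Therefore, with probability at least $1-e^{-L}$,
$$\theta\,\nabla g_k(0)^T\xi\le\theta\sqrt{2L}\cdot2e(d+L)\sigma_k\le\sigma_k/2 .\tag{4.5}$$

Finally, $g_k(\theta\xi)=-\sigma_k+\theta\nabla g_k(0)^T\xi+R_k(\theta\xi)$. By (4.4) and (4.5), $\theta\xi\in C$ with probability at least $1-2me^{-L}\ge9/10$. □

**Corollary 4.3. (Approximating the semidefinite cone)** *Under the assumptions of Theorem 4.2, $K$ contains a matrix $X$ with*
$$\operatorname{tr}X=n,\qquad\|X\|_1\ge\frac{c\,n^{3/2}}{\sqrt L\,(d+L)} .$$
*In particular, suppose that a set with a $(d,m)$-lift contains the positive semidefinite cone, and that all its members satisfy $\lambda_{\min}(X)\ge-\varepsilon\operatorname{tr}X/n$ for some $\varepsilon\ge0$. Then*
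$$1+2\varepsilon\ge\frac{c\sqrt n}{\sqrt L\,(d+L)} .$$

*Proof.* For $n<9$, take $X=xx^T$. Let $n\ge9$. The variable $\operatorname{tr}\Gamma^2$ has mean $n(n-1)$ and variance $4n(n-1)$, and $\mathbb E\operatorname{tr}\Gamma^4=n(n-1)(2n-1)$. So each of the events
$$\operatorname{tr}\Gamma^2\ge n^2/4,\qquad\operatorname{tr}\Gamma^4\le8n^3$$
has probability at least $3/4$. By Theorem 4.2 and the symmetry of the law of $\Gamma$, both matrices $X_0\pm\theta\Gamma$ lie in $K$ with probability at least $4/5$. Fix $\Gamma$ with all these properties. Hölder's inequality gives
$$\|\Gamma\|_1\ge\frac{\|\Gamma\|_2^3}{\|\Gamma\|_4^2}\ge\frac{n^{3/2}}{23}.$$
Both matrices $X_0\pm\theta\Gamma$ have trace $n$, and one of them has nuclear norm at least $\theta\|\Gamma\|_1$. This proves the first claim.

For the second, $\operatorname{tr}X=n$ and $\lambda_{\min}(X)\ge-\varepsilon$ imply $\|X\|_1\le(1+2\varepsilon)n$. □

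**Theorem 4.4. (Approximating the nuclear norm)**

(i) *If $K$ has a $(d,m)$-lift and $B_1\subseteq K\subseteq\alpha B_1$, then*
$$\alpha\ge\frac{c\sqrt n}{\sqrt L\,(d+L)} .$$

(ii) *There is a set $K$ with an SOS-convex $(d,2)$-lift and $B_1\subseteq K\subseteq(1+8\sqrt n/d)B_1$.*

*Proof.* [(i)] The set $nK$ contains all $xx^T$ with $x\in\{-1,1\}^n$. Apply Corollary 4.3 to it.

[(ii)] Let $\phi$ be as in Lemma 2.4(ii). Then $\phi\ge0$ on $\mathbb R$, $\phi(t)\le t$ on $[0,1]$, and $\phi(t)\ge d^2t^2/8$ for $t\le0$. Put
$$K=\{Y-Z:\ Y,Z\in S^n,\ \operatorname{tr}Y+\operatorname{tr}Z\le1,\ \operatorname{tr}\phi(Y)+\operatorname{tr}\phi(Z)\le1\}.$$
This lift is SOS-convex by Lemma 2.5. Splitting a matrix into its positive and negative parts shows that $B_1\subseteq K$.

For a feasible pair $(Y,Z)$, the squares of the negative eigenvalues of $Y$ and $Z$ sum to at most $8/d^2$. There are at most $2n$ such eigenvalues, so their absolute values sum to at most $4\sqrt n/d$. Hence $\|Y\|_1+\|Z\|_1\le1+8\sqrt n/d$. □

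## 5 Schatten Norms and Robust SOS-Convex Programs

In this Section, we derive asymptotic forms of the two theorems and apply them to robust programs. All upper bounds below come from SOS-convex lifts. So Corollaries 5.1 and 5.2 hold both for convex and for SOS-convex lifts.

**Corollary 5.1. (The degree needed for a fixed factor)** *Fix $\alpha>1$, and let $m=m(n)\ge2$ with $\log m=n^{o(1)}$. As $n\to\infty$, the least $d$ for which a set with a $(d,m)$-lift lies between $B_q$ and $\alpha B_q$ is*
$$(1+o(1))\frac{\log n}{\operatorname{arccosh}\alpha}\quad\text{for }q=\infty,\qquad n^{1/2+o(1)}\quad\text{for }q=1 .$$

*Proof.* Put $x=\operatorname{arccosh}\alpha$, so that $e^{dx}/2\le T_d(\alpha)\le e^{dx}$. By Theorem 3.3(ii), some $d=(1+o(1))\log n/x$ suffices. The least $d$ is therefore $O(\log n)$, and Theorem 3.3(i) gives $e^{dx}\ge n^{1-o(1)}$ for it. For $q=1$, Theorem 4.4 places the least $d$ between $c\sqrt n/(\alpha\sqrt L)-L$ and $8\sqrt n/(\alpha-1)+2$. □

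**Corollary 5.2. (The exponent for every Schatten norm)** *Fix $d$ and $q\in[1,\infty]$. Let $m=m(n)\ge2+2\log_2n$ with $\log m=n^{o(1)}$. Then*
$$\alpha_q(n,d,m)=n^{\max\{1/q-1/2,\;0,\;1/d-1/q\}+o(1)} .$$

*Proof.* [$q\ge d$] Since $B_q\subseteq B_\infty\subseteq n^{1/q}B_q$, we have $\alpha_q\ge n^{-1/q}\alpha_\infty$. Theorem 3.3(i) and $T_d(\alpha)\le(2\alpha)^d$ give, for every $m$,
$$\alpha_q(n,d,m)\ge c\,n^{1/d-1/q}L^{-4/d}.\tag{5.1}$$
The set $n^{1/d-1/q}B_d$ achieves the factor $n^{1/d-1/q}$. It is defined by one bound on $\operatorname{tr}X^d$.

[$q\le2$] Since $B_1\subseteq B_q\subseteq n^{1-1/q}B_1$, Theorem 4.4(i) gives $\alpha_q\ge n^{1/q-1/2-o(1)}$. The set $B_2$ achieves the factor $n^{1/q-1/2}$.

[$2<q<d$] Let $k$ range over the $J=1+\lfloor\log_2n\rfloor$ powers of two in $[1,n]$, and put $t_k=k^{-1/q}$. Let $K$ consist of all $X$ for which there are $Y_k\in S^n$ satisfying the $2J$ inequalities
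$$\operatorname{tr}Y_k^2\le kt_k^2,\qquad\operatorname{tr}(X-Y_k)^d\le kt_k^d .$$
For $X\in B_q$, these hold when $Y_k$ is the spectral part of $X$ belonging to the eigenvalues of modulus greater than $t_k$. So $B_q\subseteq K$.

Conversely, the inequalities imply that the $k$-th largest singular values of $Y_k$ and $X-Y_k$ are at most $t_k$. By Weyl's inequality, the singular values of $X$ with indices from $2k-1$ to $4k-2$ are at most $2t_k$. These ranges cover all indices, so $\|X\|_q^q\le2^{q+1}J$. Hence $1\le\alpha_q\le2(2J)^{1/q}$. □

For example, $B_{d+2}$ is defined by one SOS-convex inequality of degree $d+2$. By (5.1), approximating it within a fixed factor in the fixed degree $d$ requires $\exp(\Omega(n^{1/(2d+4)}))$ inequalities.

We now turn to the robust program of [10, Theorem 3.4]:

$$(RP)\qquad\min_x\ \max_{y\in B}\ f_0(x)+\sum_iy_if_i(x)\quad\text{s.t.}\quad h_j(x)\le0,\ j=1,\dots,p.$$

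Here all $f_i$ and $h_j$ are SOS-convex, and $B$ is a compact spectrahedron in the nonnegative orthant. Both norms occur as objectives of $(RP)$ with linear $f_i$, because
$$\|X\|_1=\max\{\operatorname{tr}(XY):-I\preceq Y\preceq I\},$$
$$\|X\|_\infty=\max\{\operatorname{tr}(X(Y-Z)):Y,Z\succeq0,\ \operatorname{tr}(Y+Z)\le1\}.$$
The entries of $Y$ and $Z$ lie in $[-1,1]$, so adding $1$ to each entry gives nonnegative parameters $y_i$. The uncertainty sets are given by matrix inequalities of order at most $2n+1$.

Let $g_1,\dots,g_m$ be convex polynomials of degree at most $d$ in $X$, a scalar $t$ and any number of further variables $z$. We call them a *nominal reformulation with factor $\alpha$* of the objective $\|X\|_q$ if
$$\|X\|_q/\alpha\ \le\ \inf\{t:\exists z,\ g_k(X,t,z)\le0,\ k=1,\dots,m\}\ \le\ \|X\|_q\qquad(X\in S^n).$$
This is what is needed to approximate the value of $(RP)$ from below within a factor $\alpha$ for every choice of the $h_j$, since the feasible set may be any single point.

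**Corollary 5.3. (Nominal reformulations of robust programs)** *Every nominal reformulation of $\|X\|_q$ has factor $\alpha\ge\alpha_q(n,d,m+1)$. In particular, for fixed $d$ and $\alpha$, it needs $\exp(\Omega(n^{1/4}))$ inequalities if $q=\infty$, and $\exp(\Omega(n^{1/3}))$ inequalities if $q=1$.*

*Proof.* Add the constraint $t\le1+\varepsilon$, where $\varepsilon>0$, and project onto $X$. The resulting set has a $(d,m+1)$-lift and lies between $B_q$ and $(1+\varepsilon)\alpha B_q$. Let $\varepsilon\to0$, and apply Theorems 3.3(i) and 4.4(i). □

Our constructions concern the robust constraints $\|X\|_q\le1$. For reformulations of the whole objective we claim only the lower bounds.

## 6 Appendix: Proof of Lemma 3.1

We use two published inequalities.

- **Gaussian Hölder inequality** [4, Theorem 1]. Let $U_1,\dots,U_L$ be jointly Gaussian, each standard in $\mathbb R^n$, with joint covariance matrix at most $\beta I$. Then $\mathbb E\prod_if(U_i)\le(\mathbb Ef(U_1)^\beta)^{L/\beta}$ for every Borel $f\ge0$.
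- **Gordon's bound** [5, Theorem II.13]. An $s\times L$ standard Gaussian matrix $\Xi$ has expected operator norm $\mathbb E\|\Xi\|\le\sqrt s+\sqrt L$.

Put $s=L^3$ and $\bar\mu=\max\{\mu,e^{-L}\}$. Extend $f$ to $\mathbb R^n\setminus\{0\}$ by $f(u)=f(u/|u|)$. Realize $H$ as the range of an $n\times s$ standard Gaussian matrix $G$, and put
$$F(G)=\mathbb E_zf(Gz),$$
where $z$ is uniform on the unit sphere of $\mathbb R^s$. For fixed $z$, the law of the pair $(H,Gz/|Gz|)$ is orthogonally invariant. So, given $H$, the vector $Gz/|Gz|$ is uniform on the unit sphere of $H$. Therefore $f_H=\mathbb E[F(G)\mid H]$, and Jensen's inequality gives
$$\mathbb Ef_H^L\le\mathbb EF(G)^L=\mathbb E_Z\,\mathbb E_G\prod_{i=1}^Lf(Gz_i).$$
Here $Z$ is the $s\times L$ matrix whose columns $z_i$ are independent uniform unit vectors.

For fixed $Z$, the vectors $Gz_i$ have joint covariance $Z^TZ\otimes I\preceq\beta I$, where $\beta=\|Z\|^2\ge1$. We have $f^\beta\le f$ and $1-1/\beta\le2(\|Z\|-1)$. So the Gaussian Hölder inequality yields
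$$\mathbb E_G\prod_if(Gz_i)\le\bar\mu^{L/\beta}\le\bar\mu^Le^{L^2(1-1/\beta)}\le\bar\mu^Le^{2L^2(\|Z\|-1)}.\tag{6.1}$$

It remains to average over $Z$. Obtain $Z$ by normalizing the columns of $\Xi$. Then $\mathbb E[\Xi\mid Z]=\gamma_sZ$, where $\gamma_s$ is the mean length of a standard Gaussian vector in $\mathbb R^s$. From $\gamma_s\gamma_{s+1}=s$ and $\gamma_{s+1}\le\sqrt{s+1}$ we get $\gamma_s\ge s/\sqrt{s+1}$. Hence
$$\frac{\sqrt s+\sqrt L}{\gamma_s}\le1+\frac1L+\frac1{L^3},\qquad\frac1{\gamma_s^2}\le\frac1{L^3}+\frac1{L^6}.$$
By Jensen's inequality, Gordon's bound and (2.2),
$$\mathbb E\,e^{2L^2(\|Z\|-1)}\le\mathbb E\,e^{2L^2(\|\Xi\|/\gamma_s-1)}\le\exp\Big(2L+\frac2L+2L+\frac2{L^2}\Big)\le e^{5L}.$$
With (6.1), this gives $\mathbb Ef_H^L\le(e^5\bar\mu)^L$. So $\mathbb P(f_H>e^6\bar\mu)\le e^{-L}$, and the lemma follows from $\bar\mu\le\mu+e^{-L}$. □

## References

[1] A. Barvinok, Approximating a norm by a polynomial, *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, Springer, 2003, 20-26.

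[2] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, 26 (2001), 193-205.

[3] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), *Math. Oper. Res.*, 40 (2015), 756-772.

[4] W.-K. Chen, N. Dafnis and G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, *Adv. Math.*, 280 (2015), 643-689.

[5] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317-366.

[6] H. Fawzi, On polyhedral approximations of the positive semidefinite cone, *Math. Oper. Res.*, 46 (2021), 1479-1489.

[7] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas, Lifting for simplicity: concise descriptions of convex sets, *SIAM Rev.*, 64 (2022), 866-918.

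[8] F. Guo, Y. Guo and G. Li, Theorems of the alternative and nonnegativity certificates for systems of Jensen-type polynomials with universal quantifiers, arXiv:2611.23656, 2026.

[9] J. W. Helton and J. Nie, Semidefinite representation of convex sets, *Math. Program.*, 122 (2010), 21-64.

[10] V. Jeyakumar and G. Li, A new class of alternative theorems for SOS-convex inequalities and robust optimization, version of July 18, 2013.

[11] B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, *Proc. 43rd ACM Symposium on Theory of Computing*, 2011, 31-40.

[12] I. Klep, S. McCullough and C. S. Nelson, On trace-convex noncommutative polynomials, *Michigan Math. J.*, 65 (2016), 131-146.

[13] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

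[15] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.*, 20 (1975), 326-350.

[16] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[17] D. Song and P. A. Parrilo, On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones, *Math. Program.*, 198 (2023), 733-785.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[19] M. Yi, G. Li and T. K. Pong, Error bound for convex inequality systems via error-bound residual functions, arXiv:2612.36997, 2026.
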